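\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\cM}{\mathcal{M}}

\title{Local Relative Positional Encodings Need\\ $\eps^{-2}(\log L)^{3-o(1)}$ Features at High Accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linear Transformers can incorporate a relative positional encoding (RPE) through a low-rank approximation of its mask. For the sliding-window mask on $L$ tokens, sampling Fourier features gives entrywise error $\eps$ with rank $O(\eps^{-2}\log^3L)$. We prove that the exponent $3$ is optimal among \emph{all} low-rank approximations, for window radii between $\sqrt L$ and $L/2$ and at high accuracy. Precisely, for every $\alpha>0$ there is $C$ such that rank $\eps^{-2}(\log L)^{3-\alpha}$ is necessary whenever $L\ge C$ and $\exp(-(\log L)^{1/C})\le\eps\le(\log L)^{-C}$. The same holds for the triangular all-ones (greater-than) matrix. In this range of $\eps$, the result closes the gap between the exponents $2$ and $3$ left by Alon, Lee, Shraibman and Vempala. It does not settle the case of constant $\eps$. The proof combines symmetric tensor powers with complex interpolation of relative modular operators.
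\end{abstract}

\section{INTRODUCTION}

Linear attention avoids forming the $L\times L$ attention matrix by writing it as a product of thin factors \cite{performer}. A relative positional encoding fits into this scheme if its mask has such a factorization too, at least approximately. The rank of the approximation is the number of positional features that every token carries.

FourierLearner-Transformers (FLTs) \cite{flt} obtain the factors by sampling frequencies. If $g$ is the Fourier transform of the RPE function, $p$ is the sampling density and $c=\||g|/p\|_\infty$, then
\begin{equation}\label{eq:flt}
O(c^2\eps^{-2}\log L)
\end{equation}
features give entrywise error $\eps$. Could a better design, perhaps learned and unrelated to Fourier analysis, use far fewer?

A natural test case is the \emph{local RPE} of \cite{flt}, which modifies attention inside a sliding window. For a wide window on integer positions the best value of $c$ has order $\log L$, so \eqref{eq:flt} becomes $O(\eps^{-2}\log^3L)$. Two logarithms come from the sharp edge of the window, and spectral arguments show that they are needed. The third comes from a union bound. The edge of the window is the triangular all-ones matrix, and whether that matrix needs the third logarithm is a question left open in \cite{alsv}.

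We show that it does, up to a factor $(\log L)^{o(1)}$, when $1/\eps$ grows faster than every power of $\log L$ and $\log(1/\eps)=(\log L)^{o(1)}$. Our contributions are the following.
\begin{itemize}
\item In this regime, the $\eps$-rank of the triangular matrix, and of local RPE masks of radius between $\sqrt L$ and $L/2$, is $\eps^{-2}(\log L)^{3+o(1)}$ (Sec.~\ref{sec:main}). Nothing is assumed about the norms, signs or translation invariance of the features.
\item For $(\log L)^{\omega(1)}\le r\le\exp((\log L)^{o(1)})$, the best rank-$r$ error for these masks is $(\log L)^{3/2+o(1)}/\sqrt r$, and Fourier sampling attains it. Approximating the exponentiated mask directly does not improve the rate.
\item We construct linear functionals that detect a single scale of the mask, almost annihilate the approximation error, and can be summed over all scales at little cost (Sec.~\ref{sec:func}).
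\end{itemize}

\section{RELATED WORKS}

\paragraph{Linear attention with RPE.}
Besides FLTs, there are stochastic positional encodings \cite{spe} and FFT-based methods \cite{fft}. The latter do not factor the mask, and our bound does not concern them. Litman and Guo \cite{lg} show that bounded translation-equivariant biases with an \emph{exact} finite-dimensional factorization are trigonometric polynomials.

\paragraph{Approximate rank.}
Random projections give an analogue of \eqref{eq:flt} for every matrix, with the factorization norm $\gamma_2$ in place of $c$ \cite{ls}. Alon \cite{alon} proved that the factor $\log L$ is needed for the identity, where $\gamma_2=1$. For the triangular matrix $\gamma_2$ has order $\log L$ \cite{kp}, and Alon, Lee, Shraibman and Vempala \cite{alsv} placed its approximate rank between $\Omega(\log^2L)$ and $O(\log^3L)$ for fixed error. Kashin, Malykhin and Ryutin \cite{kmr} study the question as one about Kolmogorov widths. The issue is whether the costs $\gamma_2^2$ and $\log L$ multiply. A recent lower bound for the same matrix \cite{lmw} concerns norms of exact factorizations, not rank.

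\paragraph{Techniques.}
The use of symmetric tensor powers to gain a logarithm is Alon's \cite{alon}, and we normalize them by Forster's theorem \cite{forster}. Lemma~\ref{lem:state}(b) follows the average encoding and local transition arguments of \cite{kntz}. The compression property of relative modular operators comes from Petz's proof of the monotonicity of relative entropy \cite{petz}. Interpolating products of complex matrix powers is in the spirit of \cite{sbt}. Lemma~\ref{lem:poly} extends the usual dyadic decomposition of triangular truncation to higher degree.

\section{PRELIMINARIES}\label{sec:prelim}

\paragraph{Masks and features.}
We write $\|\cdot\|_{\max}$, $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_{\mathrm{op}}$ for the max, trace, Frobenius and operator norms, and $\circ$ for the entrywise product. Logarithms are natural and $\ii=\sqrt{-1}$.

\begin{definition}
The \emph{local RPE mask} of integer radius $v$ is $\mathbf N_{L,v}=[\mathbb I(|i-j|\le v)]_{i,j\in[L]}$. The \emph{triangular matrix} is $\mathbf T_L=[\mathbb I(i\le j)]_{i,j\in[L]}$. The \emph{$\eps$-rank} $\rank_\eps(A)$ is the least rank of a real matrix $\widehat A$ with $\|A-\widehat A\|_{\max}\le\eps$.
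\end{definition}

Allowing complex features changes the $\eps$-rank by a factor of at most two.

\paragraph{Geometric tools.}
We use two published results.
\begin{itemize}
\item \emph{Forster's theorem} \cite{forster}. If $n\ge D$ and every $D$ of the vectors $\psi_1,\dots,\psi_n\in\mathbb R^D$ are linearly independent, there is an invertible $A$ such that $\hat\psi_s=A\psi_s/\|A\psi_s\|$ satisfy $\sum_s\hat\psi_s\hat\psi_s^\top=(n/D)I$.
\item \emph{A consequence of John's theorem} \cite{lmss}. A real matrix $A$ of rank $k$ has entries $\langle u(s),v(s')\rangle$ with $u(s),v(s')\in\mathbb R^k$ and $\max\|u(s)\|\cdot\max\|v(s')\|\le\sqrt k\,\|A\|_{\max}$.
\end{itemize}

\paragraph{Matrix inequalities.}
A \emph{state} is a positive semidefinite matrix of trace one. We use von Neumann entropy and mutual information, the chain rule, data processing, and the following facts \cite{watrous}.
\begin{itemize}
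\item \emph{Pinsker's inequality.} States $\varrho_a$ with mean $\bar\varrho$ and Holevo information $\mathcal I$ satisfy $\mathbb E_a\|\varrho_a-\bar\varrho\|_1^2\le2\mathcal I$.
\item \emph{Uhlmann's theorem with the Fuchs--van de Graaf inequality.} If $\Phi,\Psi$ have the same shape and Frobenius norm one, some unitary $O$ satisfies $\|\Phi-O\Psi\|_2^2\le\|\Phi^*\Phi-\Psi^*\Psi\|_1$.
\item \emph{The Powers--St{\o}rmer inequality.} $\|A^{1/2}-B^{1/2}\|_2^2\le\|A-B\|_1$ for $A,B\succeq0$.
\end{itemize}

\section{METHOD}

\subsection{The feature complexity of local RPEs}\label{sec:main}

\begin{theorem}[Approximate rank at high accuracy]\label{thm:main}
For every $\alpha>0$ there is $C$ with the following property. Let $L\ge C$ and
\[
\exp\bigl(-(\log L)^{1/C}\bigr)\le\eps\le(\log L)^{-C}.
\]
Let $A=\mathbf T_L$, or $A=\mathbf N_{L,v}$ with $\sqrt L\le v\le L/2$. Then
\[
\eps^{-2}(\log L)^{3-\alpha}\le\rank_\eps(A)\le C\eps^{-2}(\log L)^3 .
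\]
The upper bound is attained by sampling Fourier features.
\end{theorem}

\begin{corollary}[Optimal error]\label{cor:error}
Let $A$ be as in Theorem~\ref{thm:main}. Suppose that $L\to\infty$, $\log r/\log\log L\to\infty$ and $\log r=(\log L)^{o(1)}$. Then
\[
\min_{\rank\widehat A\le r}\|A-\widehat A\|_{\max}=\frac{(\log L)^{3/2+o(1)}}{\sqrt r}.
\]
The same holds for the entrywise exponential $\exp(\beta A)$, for each fixed real $\beta\ne0$.
\end{corollary}

The rest of this section sets up the lower bound and states its four lemmas. All proofs are in Appendix~\ref{app}.

\subsection{A test state adapted to the features}\label{sec:state}

\paragraph{Parameters.}
We work along a sequence with $L\to\infty$ on which $h=2\log(1/\eps)$ satisfies
\begin{equation}\label{eq:regime}
h/\log\log L\to\infty,\qquad h=(\log L)^{o(1)}.
\end{equation}
All statements are for sufficiently large $L$ in the sequence. Fix $\alpha\in(0,1)$ and put
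\[
G=\lceil\eps^{-2}\rceil,\qquad m=\Bigl\lfloor\frac{\log L}{\log(3G^2)}\Bigr\rfloor,\qquad
j=\lfloor m^{1-\alpha}\rfloor,\qquad d=12\rank_{\eps/7}(\mathbf T_L).
\]
Thus $m=(\log L)^{1-o(1)}$, $h=m^{o(1)}$ and $\eps=m^{-\omega(1)}$. Our goal is
\begin{equation}\label{eq:goal}
d\ge\eps^{-2}m^{3-\alpha-o(1)},
\end{equation}
so we may assume $d\le m^4\eps^{-2}$.

\paragraph{Digits.}
Let $\Omega$ consist of the strings $s=(s_1,\dots,s_{2m})$, written with the least significant digit first. Odd-numbered digits lie in $\mathbb Z_3$. Even-numbered digits lie in $[G]$, except that $s_{2m}\in[G^m]$. Then $n=|\Omega|\le L$. Let $\omega=e^{2\pi\ii/3}$ and $\chi(a)=(\omega^a-\omega^{-a})/(\ii\sqrt3)$, so that $\chi(0)=0$ and $\chi(\pm1)=\pm1$. We replace $\mathbf T_L$ by
\[
M(s,s')=\sum_{k\text{ odd}}\chi(s_k-s'_k)\,\mathbb I(s_{>k}=s'_{>k}).
\]
At most one summand is nonzero. The even digits serve to separate the $m$ scales.

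Let $\cM_t$ be the algebra of complex $\Omega\times\Omega$ matrices supported on pairs with $s_{>t}=s'_{>t}$. So $\cM_0\subset\dots\subset\cM_{2m}$ runs from the diagonal matrices to all matrices. For the positive matrices $\rho,\sigma$ below, $\rho_t,\sigma_t$ denote their block-diagonal parts in $\cM_t$.

Finally, let $(\tau_0,\tau_1,\tau_2)=(1,2,4)/7$ and $f_\nu=(\omega^{\nu a}/\sqrt3)_{a\in\mathbb Z_3}$ for $\nu\in\mathbb Z_3$. The unequal weights will distinguish $\omega^{s_k}$ from $\omega^{-s_k}$.

\begin{lemma}[Test state]\label{lem:state}
There are a real matrix $F$ with $\rank F\le d$ and $\|F-M\|_{\max}\le\eps$, a positive definite state $\rho$ on $\mathbb C^\Omega$, and a set $S$ of at least $m/2$ odd indices, with the following properties.
\begin{enumerate}
\item[(a)] Every unitary $U$ satisfies $\|F\circ(U\rho)\|_1\le\Gamma$, where $\Gamma=2+2\eps\sqrt{d/j}$.
\item[(b)] Let $J_t$ be the state on digit $t$ equal to $\sum_\nu\tau_\nu f_\nu f_\nu^*$ if $t\in S$, and to the projection onto constants otherwise. There are unitaries $O_t\in\cM_{t-1}$ and states $\kappa_t$ on the other digits such that
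\[
\delta_t=\|\rho_t-O_t(J_t\otimes\kappa_t)O_t^*\|_1
\quad\text{satisfy}\quad
\sum_{t=1}^{2m}\delta_t^{1/4}\le m^{1-\alpha/16+o(1)}.
\]
\end{enumerate}
\end{lemma}

It remains to prove $\Gamma\ge m^{1-o(1)}$. Squaring this accounts for two logarithms, and the factor $j$ in (a) accounts for the third.

\subsection{Functionals that isolate one scale}\label{sec:func}

\paragraph{A reference approximation.}
Assign to the strings $s_{>k}$ real unit vectors $w(s_{>k})$ whose pairwise inner products are at most $\eps/m$ in absolute value. Random sign vectors achieve this in dimension $O(m^2\eps^{-2}\log L)\le m^4\eps^{-2}$. For odd $k$, let $M_k^\pm$ be the Gram matrix of the vectors $u^{k,\pm}(s)=\omega^{\pm s_k}w(s_{>k})$. Explicitly, put
\[
M_k^\pm(s,s')=\omega^{\pm(s_k-s'_k)}\langle w(s_{>k}),w(s'_{>k})\rangle,\qquad
M_k=\frac{M_k^+-M_k^-}{\ii\sqrt3},\qquad E=F-\sum_{k\text{ odd}}M_k .
\]
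Then $E$ is real, $\|E\|_{\max}\le2\eps$ and $\rank E\le3m^5\eps^{-2}$. By John's theorem and concatenation, each of $E/m^3$ and $F/m^3$ has a factorization
\begin{equation}\label{eq:fact}
A(s,s')=\sum_iu_i(s)\overline{v_i(s')},\qquad\|u(s)\|,\|v(s')\|\le1,
\end{equation}
with at most $m^6\eps^{-2}$ terms. Fix these factorizations. We identify functions on $\Omega$ with diagonal matrices, so $u=(u_i)$ and $v=(v_i)$ are tuples in $\cM_0$.

For odd $k$ define the projection $\Pi_k=O_{k+1}(J_{k+1}\otimes I)O_{k+1}^*\in\cM_{k+1}$. Call the following tuples \emph{listed}: the four factors of $E/m^3$ and $F/m^3$, and, for each odd $k$,
\[
u^{k,\pm},\qquad u^{k,\pm}\Pi_k,\qquad u^{k,\pm}(I-\Pi_k).
\]
There are at most $m^2$ of them. Each satisfies $\sum_iX_i^*X_i\preceq I$ and $\sum_iX_iX_i^*\preceq I$. Define
\[
\sigma=(1-m^{-1})\rho+m^{-3}\sum_{X\text{ listed}}\ \sum_iX_i\rho X_i^* .
\]
Then $\sigma\succ0$, $\tr\sigma\le1$ and $\|\sigma-\rho\|_1\le2/m$.

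\paragraph{Relative modular operators.}
Give matrices the inner product $\langle Y,X\rangle_\rho=\tr(Y^*X\rho)$, with norm $\|\cdot\|_\rho$. For tuples we sum over components, and linear maps act componentwise. On $\cM_t$ define $\Delta_tX=\sigma_tX\rho_t^{-1}$. For $X,Y\in\cM_t$,
\begin{equation}\label{eq:compress}
\langle Y,\Delta_tX\rangle_\rho=\tr(Y^*\sigma X).
\end{equation}
Hence $\Delta_t$ is positive definite, and $\Delta_t^zX=\sigma_t^zX\rho_t^{-z}$. Put
\[
W_t(\theta)=\Delta_t^\theta\Delta_{t-1}^{-\theta}:\ \cM_{t-1}\to\cM_t .
\]
In particular $W_t(0)$ is the inclusion.

\paragraph{The functionals.}
Let
\[
R=\Bigl\lceil\frac{20\log m}{\log(h/\log m)}\Bigr\rceil,\qquad\vartheta=\frac Rh,\qquad x=\frac\vartheta2,\qquad
\pi(\lambda)=\Bigl(1+\frac{\log\lambda}h\Bigr)^R .
\]
The function $\pi$ equals $1$ at $\lambda=1$ and vanishes to order $R$ at $\lambda=\eps^2$. By \eqref{eq:regime},
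\begin{equation}\label{eq:R}
R=o(\log m),\qquad(2R/h)^R\le m^{-20},\qquad\vartheta\to0,\qquad\vartheta=m^{-o(1)}.
\end{equation}
For a tuple $X$ in $\cM_{k-1}$, define
\[
\Lambda_k(Y,X)=\bigl\langle Y,\ (W_k(x)-W_k(0))\,\pi(\Delta_{k-1})X\bigr\rangle_\rho .
\]
Equivalently, with $\varphi_k(\theta,z)=\langle Y,W_k(\theta)\Delta_{k-1}^zX\rangle_\rho$,
\begin{equation}\label{eq:deriv}
\Lambda_k(Y,X)=(1+h^{-1}\partial_z)^R\bigl[\varphi_k(x,z)-\varphi_k(0,z)\bigr]\Big|_{z=0}.
\end{equation}
If $A(s,s')=\sum_iu_i(s)\overline{v_i(s')}$, then for all matrices $B',B$,
\begin{equation}\label{eq:trace}
\sum_i\tr(v_i^*B'u_iB)=\tr\bigl(B'(A\circ B)\bigr).
\end{equation}
Therefore $\Lambda_k(A):=\Lambda_k(v,u)$ is a well-defined linear functional of $A$. It depends only on the entries with $s_{>k}=s'_{>k}$, since $\rho$ may be replaced by $\rho_k$ in its definition.

\begin{lemma}[Summation]\label{lem:sum}
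Let $X,Y$ be listed tuples of equal length, with $X$ in $\cM_t$, and let
\[
f(\theta_t,\dots,\theta_{2m})=\bigl\langle Y,\ W_{2m}(\theta_{2m})\cdots W_{t+1}(\theta_{t+1})\Delta_t^{\theta_t}X\bigr\rangle_\rho .
\]
If $|f|\le\eta$ whenever all real parts lie in $[0,2\vartheta]$, then $\sum_{k>t}|\Lambda_k(Y,X)|\le m^{o(1)}\eta+m^{-10}$.
\end{lemma}

\begin{lemma}[Annihilation]\label{lem:kill}
Let $k$ be odd, let $A$ have the factorization \eqref{eq:fact}, and let $\Pi\in\cM_{k-1}$ be such that $u\Pi$ is listed. If $\|A\circ(\Pi B)\|_2\le2\eps\|B\|_2$ for all $B$, then $|\Lambda_k(v,u\Pi)|\le2m^{-15}$.
\end{lemma}

\begin{lemma}[Detection]\label{lem:detect}
For $k\in S$, we have $|\Lambda_k(M_k)|\ge x/20-O(\delta_k^{1/2}+m^{-1/2})$.
\end{lemma}

All error terms are uniform in the indices and tuples. Annihilation removes the unknown matrix $E$, detection finds a contribution from most scales in $S$, and summation bounds the total by $m^{o(1)}\Gamma$.

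\section{CONCLUSIONS}

For wide local RPEs at high accuracy, no low-rank method improves on Fourier sampling by a fixed power of $\log L$. In particular, no bound $O(\eps^{-2}(\log L)^{3-\alpha})$ with $\alpha>0$ can hold for the triangular matrix uniformly in $\eps$. The exact exponent for constant $\eps$ is not determined here, nor is the exponent for box windows in higher dimensions.

\begin{thebibliography}{99}\small
\bibitem{alon} N. Alon. Perturbed identity matrices have high rank: proof and applications. \emph{Combin. Probab. Comput.}, 2009.
\bibitem{alsv} N. Alon, T. Lee, A. Shraibman, S. Vempala. The approximate rank of a matrix and its algorithmic applications. \emph{STOC}, 2013. Full version: ECCC TR12-169.
\bibitem{performer} K. Choromanski et al. Rethinking attention with Performers. \emph{ICLR}, 2021.
\bibitem{flt} K. Choromanski, S. Li, et al. Learning a Fourier transform for linear relative positional encodings in Transformers. \emph{AISTATS}, 2024. arXiv:2302.01925.
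\bibitem{forster} J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. \emph{J. Comput. System Sci.}, 2002.
\bibitem{kmr} B. Kashin, Yu. Malykhin, K. Ryutin. Kolmogorov width and approximate rank. \emph{Proc. Steklov Inst. Math.}, 2018.
\bibitem{kntz} H. Klauck, A. Nayak, A. Ta-Shma, D. Zuckerman. Interaction in quantum communication. \emph{IEEE Trans. Inform. Theory}, 2007.
\bibitem{kp} S. Kwapie\'n, A. Pe{\l}czy\'nski. The main triangle projection in matrix spaces and its applications. \emph{Studia Math.}, 1970.
\bibitem{ls} T. Lee, A. Shraibman. An approximation algorithm for approximation rank. \emph{CCC}, 2009.
\bibitem{lmw} H. Lin, V. Mirrokni, D. Woodruff. A near-optimal lower bound for prefix-matrix factorizations. arXiv:2608.08238.
\bibitem{lmss} N. Linial, S. Mendelson, G. Schechtman, A. Shraibman. Complexity measures of sign matrices. \emph{Combinatorica}, 2007.
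\bibitem{lg} E. Litman, G. Guo. You need better attention priors. arXiv:2601.15380.
\bibitem{spe} A. Liutkus et al. Relative positional encoding for Transformers with linear complexity. \emph{ICML}, 2021.
\bibitem{fft} S. Luo et al. Stable, fast and accurate: kernelized attention with relative positional encoding. \emph{NeurIPS}, 2021.
\bibitem{petz} D. Petz. Monotonicity of quantum relative entropy revisited. \emph{Rev. Math. Phys.}, 2003.
\bibitem{sbt} D. Sutter, M. Berta, M. Tomamichel. Multivariate trace inequalities. \emph{Comm. Math. Phys.}, 2017.
\bibitem{watrous} J. Watrous. \emph{The Theory of Quantum Information}. Cambridge University Press, 2018.
\end{thebibliography}

\appendix
\section{OMITTED THEORETICAL RESULTS AND PROOFS}\label{app}

Every function to which we apply the three-lines theorem is a finite sum of exponentials with real exponents. It is therefore bounded on vertical strips.

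\subsection{The test state}

\begin{proof}[Proof of Lemma~\ref{lem:state}]
\emph{The matrix $F$.} Antisymmetrizing an optimal approximation of $\mathbf T_L$ gives a matrix of rank at most $d/6$ within $2\eps/7$ of $[\operatorname{sgn}(i-i')]$. Order $\Omega$ lexicographically, most significant digit first, in six ways: add a common element of $\mathbb Z_3$ to all odd digits, and either keep or reverse the order of all even alphabets. Each order embeds $\Omega$ in $[L]$.

Consider the average of the six comparison signs of $s$ and $s'$. It is $0$ if their leading difference is at an even digit, and $\chi(s_k-s'_k)/3$ if it is at an odd digit $k$. Thus $M$ is within $6\eps/7$ of a matrix $F(s,s')=\langle a(s),b(s')\rangle$ with $a(s),b(s')\in\mathbb R^d$.

The tensors $b(s)^{\otimes j}$ lie in $\mathrm{Sym}^j(\mathbb R^d)$, of dimension $D=\binom{d+j-1}j$. Here
\[
\log D\le j\log d\le m^{1-\alpha+o(1)},\qquad\text{so}\qquad D\le G^{m-1}\le n .
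\]
Tensor powers span this space. So for any $D$ strings, the determinant of their tensors is a nonzero polynomial in the $b(s)$. After a small perturbation of $b$, all these determinants are nonzero and $\|F-M\|_{\max}\le\eps$.

By Forster's theorem, $P=[\frac Dn\langle\hat\psi_s,\hat\psi_{s'}\rangle]$ is an orthogonal projection of rank $D$ with constant diagonal $D/n$. Its rows have the form $s'\mapsto c(s')q(b(s'))$, where $c$ is a fixed function and $q$ is a homogeneous polynomial of degree $j$. Put
\[
K=(1-n^{-1})P/D+n^{-2}I .
\]
This is a positive definite state with diagonal $1/n$ and entropy at most $H=\log D+1$.

\emph{The set $S$.} Write $K(s,s')=\langle\phi_s,\phi_{s'}\rangle/n$ with real unit vectors $\phi_s$. Let $s$ be uniform, and let a quantum register $Q$ be in the pure state $\phi_s$. Its average state has the same nonzero spectrum as $K$. For a set $S$ of odd indices, put
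\[
\mathcal I_t=\mathcal I\bigl(s_t;Q\mid s_{>t},\ (s_k)_{k\in S,\,k<t}\bigr).
\]
Condition on the digits in $S$ and reveal the others from the most significant down. The chain rule gives $\sum_{t\notin S}\mathcal I_t\le H$.

Choose $S$ uniformly among the sets of odd indices. Since $\mathcal I_t$ does not depend on whether $t\in S$, we get $\mathbb E\sum_t\mathcal I_t\le2H$. Also $|S|\ge m/2$ with probability at least $1/2$. By Markov's inequality we can fix $S$ with $|S|\ge m/2$ and $\sum_t\mathcal I_t\le6H$. Define
\[
\rho(s,s')=K(s,s')\prod_{k\in S}\tau(s_k-s'_k),\qquad\tau(a)=\sum_\nu\tau_\nu\omega^{\nu a}.
\]
This is an average of matrices $ZKZ^*$ with $Z$ a diagonal unitary, so it is a positive definite state.

\emph{Part (a).} Since $F\circ(UZKZ^*)=(F\circ(UZK))Z^*$, it suffices to treat $K$ in place of $\rho$. Each row of $F\circ(UP)$ is $c$ times a homogeneous polynomial of degree $j+1$ in $b$. Hence
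\[
\rank(F\circ(UP))\le\binom{d+j}{j+1}\le D(1+d/j).
\]
Let $1_a$ be the coordinate projection onto $s_{2m}=a$. Then $\|P1_a\|_{\mathrm{op}}^2\le\tr(P1_a)=D/G^m\le\eps^2$. The matrix $M$ is bounded by one and vanishes unless $s_{2m}=s'_{2m}$, so
\[
\|M\circ(UP)\|_2^2\le\sum_a\|1_aUP\|_2^2\,\|P1_a\|_{\mathrm{op}}^2\le\eps^2D .
\]
Thus $\|F\circ(UP)\|_2\le2\eps\sqrt D$, and Cauchy--Schwarz gives $\|F\circ(UP)\|_1/D\le2\eps\sqrt{1+d/j}$. The remaining part of $K$ contributes $n^{-2}\|F\circ U\|_1\le2/n$. This proves (a).

\emph{Part (b).} Fix $t$, and let $q$ be the size of its alphabet. Put
\[
\tilde\phi_s=\phi_s\otimes\bigotimes_{k\in S,\,k<t}\bigl(\sqrt{\tau_\nu}\,\omega^{\nu s_k}\bigr)_\nu .
\]
Fix a value $y$ of $s_{>t}$. Let $\Phi_a$ have as rows the vectors $\tilde\phi_s$ with $s_t=a$ and $s_{>t}=y$, scaled so that $\|\Phi_a\|_2=1$. Let $\mathcal I(y)$ be the Holevo information of the equiprobable states $\varrho_a=\Phi_a^*\Phi_a$. Data processing and independence of the digits give $\mathbb E_y\mathcal I(y)\le\mathcal I_t$.

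Choose $a_0$ with $\varrho_{a_0}$ closest to the mean state. By Pinsker and Uhlmann there are unitaries $O_{y,a}$ with
\[
\mathbb E_a\|\Phi_a-O_{y,a}\Phi_{a_0}\|_2^2\le\mathbb E_a\|\varrho_a-\varrho_{a_0}\|_1\le2\sqrt{2\mathcal I(y)} .
\]
If $t\notin S$, the block of $\rho_t$ at $y$, normalized to trace one, is $[\Phi_a\Phi_{a'}^*/q]_{a,a'}$. It is therefore within $O(\mathcal I(y)^{1/4})$ in trace norm of
\[
\bigl[O_{y,a}\Phi_{a_0}\Phi_{a_0}^*O_{y,a'}^*/q\bigr]_{a,a'}.
\]
If $t\in S$, multiply block $(a,a')$ of both matrices by $\tau(a-a')$. This operation is an average of unitary conjugations, so it does not increase the distance. Moreover $[\tau(a-a')/3]=J_t$.

Take $O_t=\bigoplus_{y,a}O_{y,a}$, and let $\kappa_t$ be the normalized direct sum over $y$ of the matrices $\Phi_{a_0}\Phi_{a_0}^*$. Concavity gives $\delta_t=O(\mathcal I_t^{1/4})$, and then $\sum_t\delta_t^{1/4}=O(m(H/m)^{1/16})$.
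\end{proof}

\subsection{Two auxiliary estimates}

\begin{lemma}\label{lem:mod}
The map $W_t(\theta)$ is a contraction for $\|\cdot\|_\rho$ when $0\le\Re\theta\le\frac12$. Every listed tuple $X$ in $\cM_t$ satisfies, for $0\le a\le\frac12$,
\[
\|\Delta_t^aX\|_\rho\le\|X\|_\rho^{1-2a}\le1,\qquad\|\Delta_t^{-a}X\|_\rho\le(m^5/\eps)^{2a}.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:compress}, $\|\Delta_t^{1/2}V\|_\rho=\|\Delta_{t-1}^{1/2}V\|_\rho$ for $V\in\cM_{t-1}$. So $W_t(\theta)$ is an isometry on both lines $\Re\theta=0$ and $\Re\theta=\frac12$. The three-lines theorem gives the first claim.

We have $\|X\|_\rho\le1$ and $\|\Delta_t^{1/2}X\|_\rho^2=\tr(\sigma\sum_iX_iX_i^*)\le1$. Since $X_i\in\cM_t$, the definition of $\sigma$ gives $\sigma_t\succeq m^{-3}X_i\rho_tX_i^*$. That is, $\|\sigma_t^{-1/2}X_i\rho_t^{1/2}\|_{\mathrm{op}}^2\le m^3$. Summing over at most $m^6\eps^{-2}$ components gives $\|\Delta_t^{-1/2}X\|_\rho^2\le m^9\eps^{-2}$. H\"older's inequality for the spectral measure gives the intermediate powers.
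\end{proof}

\begin{lemma}\label{lem:poly}
Let $g$ be an entire function of variables $z_0,\dots,z_{2^b-1}$, with $|g|\le1$ on the unit polydisc. Let $c_{k,i,e}$ be the coefficient of $\theta^iz^e$ in $g(z,\dots,z,\theta,0,\dots,0)$, where $\theta$ is in position $k$. For every $i\ge1$,
\[
\sum_{e=0}^R\sum_k|c_{k,i,e}|\le\binom{b+R}R .
\]
\end{lemma}

\begin{proof}
If bit $a$ of $k$ is $1$, let $B_a(k)$ be the set of indices that agree with $k$ above bit $a$ and have bit $a$ equal to $0$. These sets partition $\{0,\dots,k-1\}$.

For $\mu\in\mathbb Z_{\ge0}^b$, let $V_\mu$ be the set of indices whose bits in the support of $\mu$ are all $1$. For $k\in V_\mu$, consider the monomials that have degree $i$ in $z_k$, total degree $\mu_a$ in the variables of $B_a(k)$ for each $a$ in the support, and no other variables. Let $c_{k,\mu}$ be the sum of their coefficients in $g$. Then
\[
c_{k,i,e}=\sum_{\mu:\ |\mu|=e,\ k\in V_\mu}c_{k,\mu}.
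\]
There are $\binom{b+R}R$ vectors with $|\mu|\le R$. So it suffices to show $\sum_{k\in V_\mu}|c_{k,\mu}|\le1$ for each of them.

Fix $\mu$. The distinct sets $B_a(k)$ with $k\in V_\mu$ and $\mu_a>0$ partition the complement of $V_\mu$. Indeed, the set containing an index is determined by its highest zero bit in the support of $\mu$. Give each such set $B$ an independent uniform phase $\zeta_B$, and set all its variables equal to $\zeta_B$.

Take one more independent uniform phase $\zeta$, and arbitrary constants $\xi_k$ of modulus one. For $k\in V_\mu$, choose $z_k$ independently and uniformly among the $i$ solutions of
\[
z_k^i=\xi_k\,\zeta\prod_{a:\,\mu_a>0}\zeta_{B_a(k)}^{-\mu_a}.
\]
Now compute $\mathbb E[\zeta^{-1}g]$ monomial by monomial. Averaging over the roots forces the degree of each $z_k$, $k\in V_\mu$, to be a multiple of $i$. Averaging over $\zeta$ forces exactly one of these variables to appear, with degree $i$. Averaging over the $\zeta_B$ then selects exactly the monomials counted in $c_{k,\mu}$. Hence
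\[
\Bigl|\sum_{k\in V_\mu}\xi_kc_{k,\mu}\Bigr|=|\mathbb E[\zeta^{-1}g]|\le1 .
\]
Choose the $\xi_k$ to align the terms.
\end{proof}

\subsection{Summation, annihilation and detection}

\begin{proof}[Proof of Lemma~\ref{lem:sum}]
Write $\Delta=\Delta_{2m}$. We first move the origin into the interior of the region where $f$ is bounded. The function
\[
\gamma(y)=e^{2R}e^{-\vartheta|y+2h|}
\]
is a translate of a multiple of the Cauchy characteristic function. So $\gamma(y)=\int e^{\ii y\xi}\,d\nu(\xi)$ for a complex measure $\nu$ of total variation $e^{2R}$. Moreover $\gamma(y)e^{\vartheta y}$ equals $1$ for $y\ge-2h$ and lies in $(0,1)$ otherwise.

Put $Y'=\gamma(\log\Delta)\Delta^\vartheta Y$. By Lemma~\ref{lem:mod},
\[
\|Y-Y'\|_\rho\le e^{-h}\|\Delta^{-1/2}Y\|_\rho\le m^5\eps .
\]
Also $|\pi(\lambda)|\le\lambda^\vartheta+\lambda^{-\vartheta}$ and $\eps^{-2\vartheta}=e^R$, so $\|\pi(\Delta_{k-1})X\|_\rho\le m^{o(1)}$ for $k>t$. Since $\eps=m^{-\omega(1)}$, replacing $Y$ by $Y'$ changes $\sum_{k>t}|\Lambda_k|$ by at most $m^{-10}$.

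Define $\tilde f$ like $f$, with $Y'$ in place of $Y$. Since $W_k(\theta+z)=\Delta_k^zW_k(\theta)\Delta_{k-1}^{-z}$, adding $z$ to every argument of $f$ applies $\Delta^z$ to the second vector in the inner product. Therefore
\[
\tilde f(\theta)=\int f\bigl(\theta+(\vartheta+\ii\xi)\mathbf 1\bigr)\,d\nu(\xi).
\]
It follows that $g(z)=\tilde f(\vartheta z)$ is bounded by $e^{2R}\eta$ on the unit polydisc.

Setting the arguments of $\tilde f$ to $z$ before position $k$, to $\theta$ at $k$, and to $0$ afterwards gives $\varphi_k(\theta,z)$ for the pair $(Y',X)$. With the coefficients of $g$ from Lemma~\ref{lem:poly}, formula \eqref{eq:deriv} becomes
\[
\Lambda_k(Y',X)=\sum_{i\ge1}2^{-i}\sum_{e=0}^R\binom Re\frac{e!}{R^e}\,c_{k,i,e}.
\]
The factors $\binom Re e!/R^e$ are at most one. Relabel the variables and pad their number to $2^b$ with $b=\lceil\log_2(2m+1)\rceil$. Lemma~\ref{lem:poly} gives
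\[
\sum_{k>t}|\Lambda_k(Y',X)|\le\binom{b+R}R\exp(2R)\,\eta=m^{o(1)}\eta,
\]
because $R=o(b)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:kill}]
For $Y=v$ and $X=u\Pi$, identity \eqref{eq:trace} gives
\[
\varphi_k(\theta,z)=\tr\bigl(B'(A\circ(\Pi B))\bigr),\qquad
B'=\sigma_k^\theta\sigma_{k-1}^{z-\theta},\qquad B=\rho_{k-1}^{\theta-z}\rho_k^{1-\theta}.
\]
Suppose that $\Re z=\frac12$. If $\Re\theta=\frac12$, then $\|B'\|_2,\|B\|_2\le1$. If $\Re\theta=0$, then $\|B'\|_2\le1$ and
\[
\|B\|_2\le\|\rho_{k-1}^{-1/2}\rho_k^{1/2}\|_{\mathrm{op}}\le\sqrt3 .
\]
Here we used $\rho_k\preceq3\rho_{k-1}$, which holds because digit $k$ has three values. By the three-lines theorem in $\theta$, we get $|\varphi_k(\theta,z)|\le4\eps$ for $\theta\in\{0,x\}$.

If $\Re z=-\frac12$, Lemma~\ref{lem:mod} gives $|\varphi_k(\theta,z)|\le m^5/\eps$ for these $\theta$.

Since $e^{h/2}=1/\eps$, the function $e^{hz}\varphi_k(\theta,z)$ is bounded by $m^5$ on both lines, and hence for $|\Re z|\le\frac12$. Cauchy's estimate and \eqref{eq:R} give
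\[
\bigl|(1+h^{-1}\partial_z)^R\varphi_k(\theta,0)\bigr|
=h^{-R}\Bigl|\partial_z^R\bigl[e^{hz}\varphi_k(\theta,z)\bigr]_{z=0}\Bigr|
\le m^5\,\frac{2^RR!}{h^R}\le m^{-15}.
\]
Now apply \eqref{eq:deriv}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:detect}]
Let $Z$ be the diagonal unitary $\omega^{s_k}$. On pairs with $s_{>k}=s'_{>k}$ we have $M_k^+(s,s')=\omega^{s_k-s'_k}$. Hence $\Lambda_k(M_k^+)=\Lambda_k(Z,Z)$.

\emph{Before digit $k$.} The matrix $Z$ commutes with $\cM_{k-1}$. So the spectral measure $\mu$ of $\Delta_{k-1}$ at the unit vector $Z$ satisfies
\[
\int\lambda\,d\mu=\tr\sigma\le1,\qquad
\int\lambda^{-1}d\mu\le\|\sigma_{k-1}^{-1/2}\rho_{k-1}^{1/2}\|_{\mathrm{op}}^2\le(1-1/m)^{-1}.
\]
Thus $\int(\lambda^{1/2}-\lambda^{-1/2})^2d\mu\le2/m$. Both $|\pi(\lambda)-1|$ and $|\lambda^x-1|$ are at most
\[
e^{\vartheta|\log\lambda|}-1\le|\lambda^{1/2}-\lambda^{-1/2}|.
\]
So $\pi(\Delta_{k-1})Z$ and $\Delta_{k-1}^xZ$ are both within $O(m^{-1/2})$ of $Z$. As $W_k(x)$ is a contraction,
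\begin{equation}\label{eq:diag}
\Lambda_k(Z,Z)=\langle Z,\Delta_k^xZ\rangle_\rho-1+O(m^{-1/2}).
\end{equation}

\emph{At digit $k$.} Put
\[
\rho^\circ=O_k(J_k\otimes\kappa_k)O_k^*,\qquad Q_\nu=O_k(f_\nu f_\nu^*\otimes I)O_k^*\in\cM_k,\qquad r_\nu=\tau_{\nu+1}/\tau_\nu .
\]
The matrix $Z$ commutes with $O_k$ and maps $f_\nu$ to $f_{\nu+1}$. Hence $(\rho^\circ)^{1/2}ZQ_\nu=\sqrt{r_\nu}\,ZQ_\nu(\rho^\circ)^{1/2}$. Both $\rho_k$ and $\sigma_k$ are within $\delta_k+2/m$ of $\rho^\circ$ in trace norm. Writing $e_k=\delta_k^{1/2}+m^{-1/2}$, Powers--St{\o}rmer gives
\[
\|(\Delta_k^{1/2}-\sqrt{r_\nu})ZQ_\nu\|_\rho
=\|\sigma_k^{1/2}ZQ_\nu-\sqrt{r_\nu}\,ZQ_\nu\rho_k^{1/2}\|_2=O(e_k).
\]
For $r\ge\frac14$ and $\lambda>0$ we have $|\lambda^x-r^x|\le2|\sqrt\lambda-\sqrt r|$. So $\Delta_k^xZQ_\nu$ is within $O(e_k)$ of $r_\nu^xZQ_\nu$. Also $\sum_\nu Q_\nu=I$ and $\langle Z,ZQ_\nu\rangle_\rho=\tau_\nu+O(\delta_k)$. Substituting in \eqref{eq:diag},
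\[
\Lambda_k(M_k^+)=\tfrac17(3\cdot2^x+4\cdot4^{-x})-1+O(e_k).
\]
The same argument with $Z^*$ and the ratios $\tau_{\nu-1}/\tau_\nu$ gives
\[
\Lambda_k(M_k^-)=\tfrac17(6\cdot2^{-x}+4^x)-1+O(e_k).
\]
The main terms differ by $-x\log2/7+O(x^2)$. The claim follows because $x\to0$ and $\log2/(7\sqrt3)>1/20$.
\end{proof}

\subsection{Proof of the main results}

\begin{proof}[Proof of \eqref{eq:goal}]
We bound $\Sigma=\sum_{k\in S}|\Lambda_k(F)|$ from both sides.

\emph{Upper bound.} Take the function $f$ of Lemma~\ref{lem:sum} with $t=0$ and the listed factors $X=u$, $Y=v$ of $F/m^3$. If all arguments are imaginary, the operator applied to $u$ has the form $u_i\mapsto U'u_iU$ with $U',U$ unitary. By \eqref{eq:trace} and Lemma~\ref{lem:state}(a),
\[
|f|=m^{-3}\bigl|\tr\bigl(U'(F\circ(U\rho))\bigr)\bigr|\le\Gamma/m^3 .
\]
If all real parts lie in $[0,\frac12]$, then $|f|\le1$ by Lemma~\ref{lem:mod}.

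A point with real parts in $[0,2\vartheta]$ has the form $\ii y+4\vartheta a$, with $y$ real and $a\in[0,\frac12]^{2m+1}$. Apply the three-lines theorem to $z\mapsto f(\ii y+za)$ on $0\le\Re z\le1$. At that point it gives $|f|\le(\Gamma/m^3)^{1-4\vartheta}\le\Gamma m^{-3+o(1)}$. Lemma~\ref{lem:sum} yields
\begin{equation}\label{eq:upper}
\Sigma\le m^{o(1)}\Gamma .
\end{equation}

\emph{Lower bound.} Expand $F=E+\sum_{l\text{ odd}}M_l$. Lemma~\ref{lem:kill}, with $A=E/m^3$ and $\Pi=I$, gives $|\Lambda_k(E)|\le2m^{-12}$ for $k\in S$.

If $k<l$, then $M_l$ vanishes on pairs with $s_{>k}=s'_{>k}$, so $\Lambda_k(M_l)=0$.

If $k>l$, then $k-1\ge l+1$ because both are odd. With $u=u^{l,\pm}$ we can therefore split
\begin{equation}\label{eq:split}
\Lambda_k(M_l^\pm)=\Lambda_k(u,u\Pi_l)+\Lambda_k(u,u(I-\Pi_l)).
\end{equation}
Once $s_{>l+1}$ is fixed, a vector in the range of $\Pi_l$ has the same norm on each value of digit $l+1$. Hence, in each column of $\Pi_lB$, the entries with $s_{>l}=s'_{>l}$ carry at most a fraction $1/G\le\eps^2$ of the squared norm. On those entries $|M_l^\pm|\le1$, and elsewhere $|M_l^\pm|\le\eps$. So $\|M_l^\pm\circ(\Pi_lB)\|_2\le2\eps\|B\|_2$. By Lemma~\ref{lem:kill}, the first term of \eqref{eq:split} is at most $2m^{-15}$ in absolute value.

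For the second term, $X=u(I-\Pi_l)$ satisfies $\|X\|_\rho^2=\tr(\rho(I-\Pi_l))\le\delta_{l+1}$. By Lemma~\ref{lem:mod} and $4\vartheta\le\frac12$, Lemma~\ref{lem:sum} applies with $t=l+1$ and $\eta=\delta_{l+1}^{1/4}$. Consequently
\[
\sum_{k\in S,\ k>l}|\Lambda_k(M_l)|\le m^{o(1)}\delta_{l+1}^{1/4}+O(m^{-10}).
\]
Combining these estimates with Lemma~\ref{lem:detect}, Lemma~\ref{lem:state}(b) and $x=m^{-o(1)}$,
\[
\Sigma\ge\frac{mx}{40}-m^{o(1)}\sum_t\delta_t^{1/4}-O(\sqrt m)\ge m^{1-o(1)}.
\]
By \eqref{eq:upper}, $2+2\eps\sqrt{d/j}\ge m^{1-o(1)}$. Since $j=\lfloor m^{1-\alpha}\rfloor$, this is \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The constant $\alpha$ in \eqref{eq:goal} is arbitrary, and \eqref{eq:regime} is unaffected by rescaling $\eps$ by a constant. So
\begin{equation}\label{eq:seq}
\rank_\eps(\mathbf T_L)\ge\eps^{-2}(\log L)^{3-o(1)}
\end{equation}
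along every sequence satisfying \eqref{eq:regime}. Rows $v+1,\dots,2v$ and columns $1,\dots,v$ of $\mathbf N_{L,v}$ form $\mathbf T_v$. As $\log v\ge\frac12\log L$, the bound \eqref{eq:seq} also holds for $\mathbf N_{L,v}$.

Suppose that, for some $\alpha$, the lower bound of the theorem failed for every $C$. Counterexamples with $C\to\infty$ would form a sequence satisfying \eqref{eq:regime} and contradicting \eqref{eq:seq}.

The upper bound is the sampling argument of \cite{flt}, applied on the circle. For integer $k$,
\[
\mathbb I(|k|\le v)=\int_{-1/2}^{1/2}g(\xi)\cos(2\pi k\xi)\,d\xi,\qquad g(\xi)=\frac{\sin((2v+1)\pi\xi)}{\sin\pi\xi}.
\]
Here $c=\int|g|=O(\log L)$. Sample $\xi_1,\dots,\xi_r$ with density $|g|/c$, and average the functions $c\operatorname{sgn}(g(\xi_i))\cos(2\pi k\xi_i)$. By Hoeffding's inequality and a union bound over $|k|<L$, some choice with $r=O(c^2\eps^{-2}\log L)$ has error at most $\eps$. The resulting matrix has rank at most $2r$. Finally, $\mathbf T_L$ is a submatrix of $\mathbf N_{2L,L}$.
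\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:error}]
Fix $\alpha>0$ and put $\eps_\pm=(\log L)^{3/2\pm\alpha}/\sqrt r$. For large $L$, both values lie in the range of Theorem~\ref{thm:main}, which gives $\rank_{\eps_+}(A)\le r<\rank_{\eps_-}(A)$. For the last claim, use $\exp(\beta A)=\mathbf 1\mathbf 1^\top+(e^\beta-1)A$. This changes ranks by at most one and errors by a constant factor.
\end{proof}

\subsection{Discussions on the theoretical results}

The essential use of high accuracy is in \eqref{eq:R}. Annihilation needs $(2R/h)^R$ to be polynomially small in $m$, while summation costs only $m^{o(1)}$ when $R=o(\log m)$. Both requirements can be met when $\log(1/\eps)/\log\log L\to\infty$, but not when $\eps$ is constant. The other restriction, $\log(1/\eps)=(\log L)^{o(1)}$, ensures that $(\log L)^{1-o(1)}$ scales remain after the separating digits are inserted. Some lower limit on $\eps$ is unavoidable, since the rank never exceeds $L$.

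\end{document}
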